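# The length of heavy ball trajectories: the quasiconvex case

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that every trajectory of the heavy ball system $\ddot x+\lambda\dot x+\nabla\Phi(x)=0$, with constant friction $\lambda>0$, has finite length when $\Phi:\mathbb R^n\to\mathbb R$ is quasiconvex, attains its minimum and has a locally Lipschitz gradient. No Łojasiewicz inequality or growth condition is assumed. The Lipschitz condition, which plays no role in the corresponding theorem for the gradient system, is optimal. For every modulus of continuity $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$, we construct a quasiconvex function on the plane whose gradient has modulus $\omega$, and a trajectory of infinite length that converges to a minimizer. We also obtain finite length for Polyak's method and the inertial proximal method, with constant parameters, a globally Lipschitz gradient and an explicit step size restriction.

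**Keywords** Quasiconvex function · Heavy ball with friction · Finite length · Self-contracted curve · Inertial algorithm

**Mathematics Subject Classification** 37N40 · 34D05 · 90C26 · 28A75

## 1 Introduction

Let $\Phi:\mathbb R^n\to\mathbb R$ be continuously differentiable, and let $S$ be the set of solutions of
$$\min_{x\in\mathbb R^n}\Phi(x).\tag{1}$$
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm. Throughout, $\Phi$ is quasiconvex, meaning that its sublevel sets are convex. In differential form, this reads
$$\Phi(z)\le\Phi(x)\quad\Longrightarrow\quad\langle\nabla\Phi(x),z-x\rangle\le0.\tag{2}$$

Two classical dynamics are attached to (1): the gradient system
$$\dot x(t)+\nabla\Phi(x(t))=0,\tag{3}$$
and the heavy ball with friction system [1, 3, 16]
$$\ddot x(t)+\lambda\dot x(t)+\nabla\Phi(x(t))=0,\qquad x(0)=x_0,\quad\dot x(0)=v_0,\tag{4}$$
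where $\lambda>0$ is constant.

Goudou and Munier [10] proved that the trajectories of (4) converge when $S\ne\emptyset$ and $\nabla\Phi$ is Lipschitz on bounded sets. Their proof has two branches. If the limit is not a minimizer, or if $S$ has interior points, they show that $\nabla\Phi(x(\cdot))$ is integrable, so the ball travels a finite distance. Otherwise they use Opial's lemma, which gives no information on the distance travelled. This second branch contains the basic situation of convergence to a unique minimizer. We ask whether the length is finite there too, and whether the answer depends on the Lipschitz assumption, which looks like a mere well-posedness hypothesis.

For (3), the matter was settled by Manselli and Pucci [15]. Bounded steepest descent curves of quasiconvex functions have length at most a dimensional constant times their diameter, whatever the modulus of continuity of the gradient. This result grew into the theory of self-contracted curves [7, 8, 9, 18].

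For (4), the other results we know of require more of $\Phi$: analyticity [12], a Kurdyka–Łojasiewicz inequality [4], or strong quasiconvexity [14]. Even a $C^2$ convex function on the plane can fail the Kurdyka–Łojasiewicz inequality [6]. Inertia can also destroy rectifiability: with the vanishing friction $3/t$, Ryu [17] found a convex potential with a convergent trajectory of infinite length.

We show that, in $\mathbb R^n$, the hypotheses of [10] always give finite length. We also show that Lipschitz continuity of the gradient is exactly the right modulus for this, already in the plane.

The proof extends to the explicit and implicit discretizations of (4),
$$x_{k+1}=x_k+\alpha(x_k-x_{k-1})-\beta\nabla\Phi(\xi_k).\tag{5}$$
The choice $\xi_k=x_k$ gives Polyak's method [16], and $\xi_k=x_{k+1}$ gives the inertial proximal method [1, 2].

The results on (4) are stated in Sect. 2. Section 3 recalls the first order argument and explains why it does not carry over. Section 4 proves a length estimate for general curves, which is applied to (4) in Sect. 5. The counterexample is built in Sect. 6. Sections 7 and 8 treat the algorithms (5).

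## 2 The continuous dynamical system

Our standing hypothesis is that of [10], in finite dimension:
$$\Phi\text{ is quasiconvex},\quad\nabla\Phi\text{ is Lipschitz on bounded sets},\quad S\neq\emptyset.\tag{6}$$
Along any solution of (4), the energy $E=\frac12|\dot x|^2+\Phi(x)$ satisfies $\dot E=-\lambda|\dot x|^2$. We recall the following from [10, Proposition 1, Theorem 1 and Lemma 6].

**Proposition 1** *Under (6), problem (4) has a unique solution on $[0,+\infty)$, and it converges to a critical point $x_\infty$ of $\Phi$. If $x_\infty\notin S$, or if $S$ has nonempty interior, then $\nabla\Phi(x(\cdot))\in L^1(0,+\infty;\mathbb R^n)$.*

For $\kappa\ge0$, put
$$\Gamma(n,\kappa)=\big(n(2+\kappa)\big)^{cn^2},$$
where $c$ is a sufficiently large absolute constant. Our main result compares each arc of a trajectory with its chord.

**Theorem 1** *Let $\Phi:\mathbb R^n\to\mathbb R$ be quasiconvex and of class $C^1$.*

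(i) *Let $x(\cdot)$ solve the differential equation in (4) on $[t,s]$, and let $\nabla\Phi$ be $L$-Lipschitz on the convex hull of $x([t,s])$. Then*
$$\int_t^s|\dot x|\le\Gamma\Big(n,\frac L{\lambda^2}\Big)\Big(|x(s)-x(t)|+\frac{|\dot x(t)|}{\lambda}+\frac{|\nabla\Phi(x(t))|}{\lambda^2}\Big).$$

(ii) *Under (6), the functions $\dot x$, $\ddot x$ and $\nabla\Phi(x(\cdot))$ belong to $L^1(0,+\infty;\mathbb R^n)$ for every trajectory of (4). If $\hat x\in S$ and $\nabla\Phi$ is $L$-Lipschitz on a convex set containing $\hat x$ and the trajectory, then*
$$\int_0^{+\infty}|\dot x|\le\Gamma\Big(n,\frac L{\lambda^2}\Big)\Big(|x_0-\hat x|+\frac{|v_0|}\lambda\Big).$$

In contrast with the first order case, the Lipschitz constant cannot be dispensed with.

**Theorem 2** *Fix $\lambda>0$.*

(i) *Let $\omega:[0,+\infty)\to[0,+\infty)$ be nondecreasing, with $\omega(r)\to0$ and $\omega(r)/r\to+\infty$ as $r\to0^+$. There is a quasiconvex $\Phi\in C^1(\mathbb R^2)$ such that $S\ne\emptyset$, $\nabla\Phi$ is locally Lipschitz outside $S$,*
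$$|\nabla\Phi(x)-\nabla\Phi(x')|\le\omega(|x-x'|)\qquad\text{for all }x,x'\in\mathbb R^2,$$
*and some trajectory of (4) converges to a point of $S$ and has infinite length.*

(ii) *There is an absolute constant $c'>0$ with the following property. For every large $\kappa$, some quasiconvex function on $\mathbb R^2$, with $S\neq\emptyset$ and a $\kappa\lambda^2$-Lipschitz gradient, has a nonconstant trajectory of length at least*
$$c'\kappa^{1/6}\big(\operatorname{dist}(x_0,S)+|v_0|/\lambda\big).$$

For fixed $n\ge2$ and large $L/\lambda^2$, the best constant in Theorem 1(ii) therefore lies between two positive powers of $L/\lambda^2$. We do not determine the exact power.

*Remark 1* Finite dimension is necessary, for the same elementary reason as for (3). On $\ell^2$, take $\lambda=1$, $\nu_i=2^{-i}$ and $\Phi(x)=\frac12\sum_{i\ge1}\nu_i(1-\nu_i)x_i^2$. Then $x_i(t)=e^{-\nu_it}/i$ defines a trajectory. Its length on $[2^i,2^{i+1}]$ is at least $(e^{-1}-e^{-2})/i$, so its total length is infinite.

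## 3 Finite length in the first order case

Along (3), the function $\Phi(x(\cdot))$ is nonincreasing. By (2),
$$\langle\dot x(t),x(t)-x(s)\rangle\le0\qquad\text{for }t\le s.\tag{7}$$
Thus the curve approaches each of its future points monotonically; it is *self-contracted*. The proofs in [7, 15] deduce that the mean width of the convex hull of $x([t,+\infty))$ decreases at a rate comparable to $|\dot x(t)|$.

A trajectory of (4) has none of these properties. An underdamped harmonic oscillator crosses the origin infinitely often, and at those times it lies in the interior of the convex hull of its future. The relaxed notions of self-contractedness in [8] do not apply either, because they still forbid a curve to return to a point it has left.

We shall retain only two weak properties: an arc with a short chord and a small initial velocity and force dissipates little energy, and the failure of (7) is controlled on average by the dissipation. In place of the mean width, we use distances to future points as local coordinates and introduce them one at a time. An induction on directions also appears in the work of Stepanov and Teplitskaya [18] on self-contracted curves in normed spaces.

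## 4 A length estimate for curves

Let $x:[0,T]\to\mathbb R^n$ be Lipschitz, and let $a:[0,T]\to(0,+\infty)$ be continuous with $|\dot x|\le a$ almost everywhere. For a compact interval $J\subset[0,T]$, set
$$\ell(J)=\int_J|\dot x|,\qquad m(J)=\max_Ja+\Big(\int_Ja^2\Big)^{1/2},\qquad R(J)=m(J)+\operatorname{diam}x(J).$$
The quantity $R(J)$ is nondecreasing under inclusion, continuous in the endpoints of $J$, and at least $\min_{[0,T]}a>0$. We write $p^+=\max(p,0)$.

**Proposition 2** *Let $K\ge2$. Suppose that, for every $J=[t,s]\subset[0,T]$ and every $z\in x([s,T])$,*
$$m(J)\le K\big(a(t)+|x(s)-x(t)|\big),\tag{A}$$
$$\int_J\langle\dot x,x-z\rangle^+\le K\,m(J)\Big(m(J)+\max_J|x-z|\Big).\tag{B}$$
*Then, with an absolute constant $c_1$,*
$$\ell([t,s])\le(nK)^{c_1n^2}\big(a(t)+|x(s)-x(t)|\big)\qquad\text{for }0\le t\le s\le T.$$

We assume (A) and (B) in the rest of this section, and put $M=6K^2$.

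**Lemma 1** *For $J=[t,s]$, we have $R(J)\le M\big(a(t)+|x(s)-x(t)|\big)$.*

*Proof* Let $z=x(s)$, $\Delta=|x(t)-z|$, $D=\max_J|x-z|$ and $m=m(J)$. The derivative of $\frac12|x-z|^2$ is $\langle\dot x,x-z\rangle$, so (B) gives $D^2\le\Delta^2+2Km(m+D)$. Hence
$$(D-Km)^2\le\Delta^2+(K+1)^2m^2,$$
and $D\le\Delta+(2K+1)m$. Therefore
$$R(J)\le m+2D\le2\Delta+(4K+3)m.$$
We conclude by (A), since $4K^2+3K+2\le M$. ∎

**Lemma 2** *Let $J=[t,s]$ and $z\in x([s,T])$. If $\min_J|x-z|\ge R(J)$, then the total variation of $|x(\cdot)-z|$ on $J$ is at most $MR(J)$.*

*Proof* Put $d=\min_J|x-z|$. Then $m(J)+\max_J|x-z|\le R(J)+d\le2d$. Dividing (B) by $d$, we see that the positive variation of $|x-z|$ is at most $2Km(J)$. Its total variation is thus at most $4Km(J)+\operatorname{diam}x(J)$. ∎

**Lemma 3** *Let $I\subset[0,T]$ be a compact interval, $r\ge R(I)$, $0<\theta<1$ and $N=(6M/\theta)^n$. There are at most $N$ compact intervals $J\subset I$, each with $R(J)\le\theta r$, such that the integral of $|\dot x|$ over the rest of $I$ is at most $Nr$.*

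*Proof* Put $\eta=\theta/(2M)$ and $s_0=\min I$. Given $s_{i-1}$, let $t_i$ be the first time in $[s_{i-1},\max I]$ at which $a\le\eta r$. Let $s_i$ be the first later time in $I$ with $R([t_i,s_i])=\theta r$, or $\max I$ if there is none. Stop when $t_i$ does not exist or $s_i=\max I$.

Each interval $[t_i,s_i]$ satisfies $R\le\theta r$. On the rest of $I$ we have $a>\eta r$, hence $|\dot x|\le a^2/(\eta r)$. Since $\int_Ia^2\le r^2$, this part contributes at most $r/\eta\le Nr$.

If $i<j$, then $R([t_i,t_j])\ge R([t_i,s_i])=\theta r$. Lemma 1 gives
$$|x(t_j)-x(t_i)|\ge\theta r/M-\eta r=\eta r.$$
The points $x(t_i)$ are therefore $\eta r$-separated in a ball of radius $r$. By comparison of volumes, there are at most $(1+2/\eta)^n\le N$ of them. ∎

*Proof of Proposition 2* Fix
$$\varepsilon=\frac1{4n},\qquad\theta=\frac{\varepsilon}{8M},\qquad N=\Big(\frac{6M}\theta\Big)^n.$$
A *$j$-frame* on a compact interval $I$ consists of unit vectors $u_1,\dots,u_j$ and functions $f_1,\dots,f_j$, of class $C^1$ near $\operatorname{conv}x(I)$, such that
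$$|\langle u_i,u_l\rangle|\le2\varepsilon\quad(i\ne l),\qquad|\nabla f_i-u_i|\le\varepsilon\quad\text{on }\operatorname{conv}x(I).$$
Given a frame, put $V(J)=\sum_i\int_J|(f_i\circ x)'|$ for $J\subset I$. We prove by downward induction on $j=n,\dots,0$ that
$$\ell(I)\le A_j\big(R(I)+V(I)\big),\qquad A_j=3(4N/\theta)^{n-j},\tag{8}$$
for every $I$ and every $j$-frame on $I$.

Let $j=n$. The eigenvalues of the Gram matrix of $u_1,\dots,u_n$ are at least $1-2n\varepsilon=\frac12$. Hence, for every $v\in\mathbb R^n$ and at every point of $x(I)$,
$$\sum_i|\langle\nabla f_i,v\rangle|\ge\Big(\frac1{\sqrt2}-n\varepsilon\Big)|v|\ge\frac{|v|}3.$$
This gives (8). Now let $j<n$, assume (8) for $(j+1)$-frames, and consider a $j$-frame on $I$.

*Step 1: intervals on which the known coordinates vary little.* Put $\tau_0=\max I$. As long as $\tau_p>\min I$, let $\tau_{p+1}$ be the largest $t\in I$ with $t<\tau_p$ and $V([t,\tau_p])=\theta R([t,\tau_p])$, or $\min I$ if there is none.

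Each interval $I_p=[\tau_{p+1},\tau_p]$, except possibly the last, satisfies $V(I_p)=\theta R(I_p)\ge\theta\min a$. So the process ends, and
$$\sum_pR(I_p)\le R(I)+V(I)/\theta.\tag{9}$$
Fix $p$, and write $\tau=\tau_p$ and $z=x(\tau)$. By construction,
$$V([t,\tau])\le\theta R([t,\tau])\qquad\text{for all }t\in I_p.\tag{10}$$

*Step 2: a new coordinate.* The function $t\mapsto R([t,\tau])$ is continuous, positive and nonincreasing. Hence $I_p$ is covered by finitely many nonempty compact intervals of the form
$$B_r=\{t\in I_p:\ r/2\le R([t,\tau])\le r\},\qquad r=2^{-q}R(I_p),\quad q=0,1,\dots$$
Each satisfies $R(B_r)\le r$. Apply Lemma 3 to $B_r$, and let $J=[t,s]$ be one of the resulting intervals.

Put $D=|x(t)-z|$. Since $a(t)\le R(J)\le\theta r$, Lemma 1 applied to $[t,\tau]$ gives
$$D\ge\frac r{2M}-\theta r\ge\frac r{4M}.$$
Together with (10), this yields
$$R(J)\le\theta r\le\frac{\varepsilon D}2,\qquad V([t,\tau])\le\theta r\le\frac{\varepsilon D}2.\tag{11}$$

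Define $f_{j+1}(y)=|y-z|$ and $u_{j+1}=(x(t)-z)/D$. For $y\in\operatorname{conv}x(J)$, we have $y\neq z$ and
$$|\nabla f_{j+1}(y)-u_{j+1}|\le\frac{2|y-x(t)|}D\le\varepsilon.$$
For $i\le j$, integrate $\nabla f_i$ along the segment $[z,x(t)]\subset\operatorname{conv}x(I)$. This gives
$$D\,|\langle u_i,u_{j+1}\rangle|\le|f_i(x(t))-f_i(z)|+\varepsilon D\le V([t,\tau])+\varepsilon D\le2\varepsilon D.$$
We have obtained a $(j+1)$-frame on $J$.

*Step 3: summation.* By (11), $\min_J|x-z|\ge D-R(J)\ge R(J)$. Lemma 2 therefore bounds the variation of $f_{j+1}\circ x$ on $J$ by $MR(J)$. With $V$ still referring to the original frame, the induction hypothesis gives
$$\ell(J)\le A_{j+1}\big(R(J)+V(J)+MR(J)\big)\le A_{j+1}(M+2)\theta r\le A_{j+1}r.$$
By Lemma 3, $\ell(B_r)\le NA_{j+1}r+Nr\le2NA_{j+1}r$. Summing over the dyadic values of $r$ gives $\ell(I_p)\le4NA_{j+1}R(I_p)$. Then (9) proves (8).

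For the empty frame, (8) reads $\ell(I)\le A_0R(I)$, with $A_0\le3(192\,nM^2)^{n(n+1)}$. Lemma 1 completes the proof. ∎

## 5 The second order quasiconvex case: proof of Theorem 1

Replacing $x(t)$ by $x(t/\lambda)$ and $\Phi$ by $\Phi/\lambda^2$, we may suppose that $\lambda=1$. The Lipschitz constant is then $\kappa=L/\lambda^2$. Put
$$\Lambda=1+\kappa,\qquad g=\nabla\Phi(x(\cdot)),\qquad a=\big(|\dot x|^2+|g|^2\big)^{1/2}.$$
Almost everywhere, $|\dot g|\le\kappa|\dot x|$. Hence $|(a^2)'|$ is bounded by a constant times $a^2$, and $a$ vanishes everywhere or nowhere. Constant solutions being trivial, we assume $a>0$.

### 5.1 Proof of (i)

We rename the time interval $[0,T]$ and verify (A) and (B) with $K=13\Lambda^2$. The first lemma uses the cross term $\langle g,\dot x\rangle$, a device found in [12].

**Lemma 4** *For $J=[t,s]$, we have $m(J)^2\le12\,a(t)^2+32\Lambda^2\big(E(t)-E(s)\big)$.*

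*Proof* The function $W=a^2+\langle g,\dot x\rangle$ lies between $\frac12a^2$ and $\frac32a^2$. Using $\ddot x=-\dot x-g$, we get
$$\begin{aligned}\dot W&=-2|\dot x|^2-3\langle g,\dot x\rangle-|g|^2+\langle\dot g,2g+\dot x\rangle\\&\le-|g|^2+(3+2\kappa)|g||\dot x|+(\kappa-2)|\dot x|^2\\&\le-\tfrac12a^2+4\Lambda^2|\dot x|^2.\end{aligned}$$
Since $|\dot x|^2=-\dot E$, integration gives, for every $\sigma\in J$,
$$a(\sigma)^2+\int_t^\sigma a^2\le3a(t)^2+8\Lambda^2\big(E(t)-E(s)\big).$$
This bounds the square of each of the two terms of $m(J)$. ∎

With $\Delta=|x(s)-x(t)|$, the Lipschitz condition gives
$$E(t)-E(s)\le\tfrac12|\dot x(t)|^2+\Phi(x(t))-\Phi(x(s))\le\tfrac12a(t)^2+a(t)\Delta+\tfrac\kappa2\Delta^2\le\tfrac\Lambda2\big(a(t)+\Delta\big)^2.$$
By Lemma 4, $m(J)^2\le28\Lambda^3(a(t)+\Delta)^2$. This proves (A).

Condition (B) rests on (2), which says nothing at times when the ball is lower than the future point $z$. The next lemma shows that those times carry little length, however many there are.

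**Lemma 5** *Let $J=[t,s]$, $z\in x([s,T])$ and $Z=\{\sigma\in J:\Phi(x(\sigma))<\Phi(z)\}$. Then*
$$\int_Za\le12\Lambda\,m(J).$$

*Proof* The energy is nonincreasing, so $\Phi(z)\le E(s)$. For $\sigma\in Z$, it follows that
$$E(\sigma)-E(s)\le E(\sigma)-\Phi(x(\sigma))\le\tfrac12a(\sigma)^2.$$
Put $U(\sigma)=\int_\sigma^sa^2$. Lemma 4 on $[\sigma,s]$ gives $U(\sigma)\le28\Lambda^2a(\sigma)^2$ for $\sigma\in Z$. Hence, on $Z\setminus\{s\}$,
$$a\le6\Lambda\frac{a^2}{\sqrt U}=-12\Lambda\big(\sqrt U\big)'.$$
The right-hand side is nonnegative on all of $[t,s)$, and its integral there is $12\Lambda\sqrt{U(t)}\le12\Lambda m(J)$. ∎

Let $p=\langle\dot x,x-z\rangle$ and $D=\max_J|x-z|$. The computation of [1, 10], combined with (2), gives
$$\dot p+p=|\dot x|^2+\langle g,z-x\rangle\le a^2+Da\,\mathbf 1_Z=:q.$$
Thus $p^+(\sigma)\le e^{t-\sigma}p^+(t)+\int_t^\sigma e^{\tau-\sigma}q(\tau)\,d\tau$. Integrating over $J$ and using Lemma 5, we obtain
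$$\int_Jp^+\le p^+(t)+\int_Jq\le Dm(J)+m(J)^2+12\Lambda Dm(J).$$
This proves (B). Statement (i) now follows from Proposition 2. ∎

### 5.2 Proof of (ii)

Let $\hat x\in S$ and $y=x+\dot x$, so that $\dot y=-g$. By (2),
$$\frac d{dt}\Big(\tfrac12|y-\hat x|^2+\Phi(x)\Big)=\langle g,\hat x-x\rangle\le0.$$
Hence $y$ stays in the closed ball with centre $\hat x$ and radius
$$\rho=|x_0-\hat x|+|v_0|+\sqrt{2(\Phi(x_0)-\Phi(\hat x))}.$$
Since $\dot x=y-x$, the point $x(t)$ is an average of $x_0$ and of past values of $y$. It stays in the same ball, so a constant $L$ as in the statement exists.

We have $|g(0)|\le\kappa|x_0-\hat x|$ and $\rho\le(1+\sqrt\kappa)|x_0-\hat x|+|v_0|$. Apply (i) on $[0,s]$, use $|x(s)-x_0|\le2\rho$, and let $s\to+\infty$. After enlarging the absolute constant $c$, this is the announced bound.

Finally, fix a nonnegative $\chi\in C_c^1(0,1)$ with integral $1$, and put $\chi_k=\chi(\cdot-k)$. The equation gives $\int\chi_kg=\int(\dot\chi_k-\chi_k)\dot x$. The oscillation of $g$ on $[k,k+1]$ is at most $\kappa\int_k^{k+1}|\dot x|$. Therefore
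$$\max_{[k,k+1]}|g|\le C\int_k^{k+1}|\dot x|,$$
with $C$ independent of $k$. So $g$ is integrable, and so is $\ddot x=-\dot x-g$. ∎

## 6 Optimality of the Lipschitz condition: proof of Theorem 2

By rescaling time, we may take $\lambda=1$. The graph of $\Phi$ will be a succession of flat terraces separated by thin slopes. On a terrace, the ball coasts towards the fixed point $x+\dot x$. Just before it comes to rest, it meets a slope that sends it in a new direction. We use this to make it follow a tightly folded square wave.

### 6.1 The terraces

Let $(r_k)_{k\ge0}$ and $(\varepsilon_k)_{k\geq0}$ be nonincreasing sequences in $(0,1]$, with $r_{2j+1}=r_{2j}$ and $\varepsilon_{2j+1}=\varepsilon_{2j}$. Set
$$y_k=\Big((-1)^{\lfloor k/2\rfloor}r_k,\ \sum_{l<k}\varepsilon_lr_l\Big),\qquad d_k=y_{k+1}-y_k,\qquad e_k=\frac{d_k}{|d_k|},$$
$$\rho_k=\frac{\varepsilon_k^2r_k}6,\qquad\delta_k=\frac{\varepsilon_k\rho_k}{24}.$$

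We have $\varepsilon_kr_k\le|d_k|\le3r_k$, and the second coordinate of $e_k$ is at least $\varepsilon_k/3$. For even $k$, the vector $e_k$ is vertical. For odd $k$, we have $|d_k|\ge r_k$. For $i<k$, the first coordinates of $y_k-y_i$ and $e_i$ have a nonnegative product, because $r_k\le r_i$. Consequently,
$$\langle e_k,e_{k+1}\rangle\ge\frac{\varepsilon_k}3,\qquad\langle y_k-y_i,e_i\rangle\ge2\sum_{l=i}^{k-1}\rho_l\quad(i<k).\tag{12}$$

Define the closed convex sets
$$P_k=\Big\{x\in\mathbb R^2:\ \langle x-y_i,e_i\rangle\ge-\delta_i+\sum_{l=i+1}^k\delta_l\ \text{ for }0\le i\le k\Big\}.$$
For $k\ge1$, the definition gives
$$\operatorname{dist}(x,P_k)\le\delta_k\quad\Longrightarrow\quad x\in P_{k-1}.\tag{13}$$

By (12) and the inequalities $\delta_l\le\rho_l\le\rho_{l-1}$, every point of $\bar B(y_k,\rho_k)$ satisfies the constraints of $P_k$ with $i<k$. The constraint $i=k$ defines a half-plane containing $y_k$, and the projection onto this half-plane maps the ball into itself. Hence $y_k\in P_k$, and
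$$\operatorname{dist}(x,P_k)=\big(-\delta_k-\langle x-y_k,e_k\rangle\big)^+\qquad\text{for }x\in\bar B(y_k,\rho_k).\tag{14}$$

Fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,+\infty)$. To choose the height of the $k$-th slope, consider for $h\ge0$ the scalar problem
$$\ddot q+\dot q=F(q):=\frac h{\delta_k}\psi'\Big(-1-\frac q{\delta_k}\Big),\qquad q(0)=-2\delta_k,\quad\dot q(0)=2\delta_k.\tag{15}$$
The function $q+\dot q$ starts at $0$ and is nondecreasing. Thus $\dot q\ge\delta_k$ until $q$ reaches $-\delta_k$. Let $I(h)=\int F(q)\,dt$ be the value of $q+\dot q$ at that moment. Then $I$ is continuous, $I(0)=0$, and
$$h=\int F(q)\dot q\,dt\le I(h)\big(I(h)+2\delta_k\big).$$
In particular $I(h)\to+\infty$ as $h\to+\infty$. We can therefore choose $h_k>0$ with $I(h_k)=|d_k|$, and then $h_k\le12r_k^2$.

Put
$$\Phi_k(x)=h_k\,\psi\big(\operatorname{dist}(x,P_k)/\delta_k\big).$$
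Each $\Phi_k$ is quasiconvex. Let $\pi_k$ be the projection onto $P_k$, and let $G$ be the gradient of $\psi(|\cdot|)$, a smooth compactly supported field. Then
$$\nabla\Phi_k(x)=\frac{h_k}{\delta_k}\,G\Big(\frac{x-\pi_kx}{\delta_k}\Big).$$
The map $\mathrm{Id}-\pi_k$ is nonexpansive, and $\delta_k=\varepsilon_k^3r_k/144$. So there is an absolute constant $c_0$ such that
$$|\nabla\Phi_k(x)-\nabla\Phi_k(x')|\le c_0\,\varepsilon_k^{-6}\min\big(|x-x'|,r_k\big).\tag{16}$$

By (13), if $x\notin P_k$, then $\Phi_l(x)=h_l$ for all $l>k$. Thus the sequence $(\Phi_k(x))_k$ is either zero or of the form $(0,\dots,0,*,h_{k+1},h_{k+2},\dots)$. This has two consequences.

- At each point, at most one of the gradients $\nabla\Phi_k$ is nonzero.
- Any two points can be labelled $x',x''$ so that $\Phi_k(x')\le\Phi_k(x'')$ for all $k$. Then $\Phi_k\le\Phi_k(x'')$ on $[x',x'']$ for all $k$. Hence every finite or convergent sum of the $\Phi_k$ is quasiconvex.

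### 6.2 The trajectory

**Lemma 6** *There are times $0=t_0<t_1<\cdots$ tending to $+\infty$ and a solution of $\ddot x+\dot x+\sum_k\nabla\Phi_k(x)=0$ such that, for all $k$,*
$$x(t_k)+\dot x(t_k)=y_k,\qquad\langle x(t_k)-y_k,e_k\rangle=-2\delta_k,\qquad|x(t_k)-y_k|\le\rho_k.\tag{17}$$
*On $[t_k,t_{k+1}]$, only the term $\nabla\Phi_k$ acts, and $x$ stays within distance $\rho_k$ of the segment $[y_k,y_{k+1}]$.*

*Proof* Start from $x(0)=y_0-2\delta_0e_0$ and $\dot x(0)=2\delta_0e_0$. Assume (17) at rank $k$.

*Crossing the slope.* Write $x(t_k)-y_k=-2\delta_ke_k+w$ with $w\perp e_k$. Let $q$ solve (15) with $h=h_k$. Until $q$ reaches $-\delta_k$, set
$$x(t_k+t)=y_k+q(t)e_k+e^{-t}w.$$
This curve has the required initial position and velocity. It stays in $\bar B(y_k,\rho_k)$, because $|q|$ decreases.

By (14), we have $0<\operatorname{dist}(x,P_k)\le\delta_k$ before the final time. By (13), the terms of index less than $k$ are then at their minimum, and those of index greater than $k$ are at their maximum. So only $\nabla\Phi_k$ acts, and (14) and (15) show that the curve solves the equation. At the final time $t_k'$,
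$$x(t_k')\in P_k\cap\bar B(y_k,\rho_k),\qquad x(t_k')+\dot x(t_k')=y_k+|d_k|e_k=y_{k+1}.$$

*Coasting.* Put $v=y_{k+1}-x(t_k')$. Then $|v-d_k|\le\rho_k\le\varepsilon_k|d_k|/6$, so (12) gives
$$\langle v,e_{k+1}\rangle\ge\frac{\varepsilon_k|d_k|}6\ge\rho_k\ge24\delta_{k+1},\qquad|v|\le2|d_k|\le\frac{12}{\varepsilon_k}\langle v,e_{k+1}\rangle.$$
Continue with $x(t_k'+t)=y_{k+1}-e^{-t}v$, until the time $t_{k+1}\ge t_k'+\log12$ at which $\langle x-y_{k+1},e_{k+1}\rangle=-2\delta_{k+1}$.

During this phase, $x\in P_k$ by convexity, and $\operatorname{dist}(x,P_{k+1})\ge\delta_{k+1}$. All the gradients vanish, so the equation holds. Finally,
$$|x(t_{k+1})-y_{k+1}|\le24\delta_{k+1}/\varepsilon_k\le\rho_{k+1}.$$
This is (17) at rank $k+1$. The bound on the distance to $[y_k,y_{k+1}]$ is clear in both phases. ∎

For odd $k$, (17) implies
$$\int_{t_k}^{t_{k+1}}|\dot x|\ge|d_k|-2\rho_k\ge\tfrac23r_k.\tag{18}$$

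### 6.3 Proof of (i) and (ii)

(i) Choose increasing integers $N_j\ge2^j$, $j\geq1$, such that
$$\omega(r)\ge2c_0\,2^{6j}\,r\qquad\text{for }0\le r\le1/N_j.$$
Divide the indices $k$ into consecutive blocks, the $j$-th of length $2N_j$. On that block, take $\varepsilon_k=2^{-j}$ and $r_k=1/N_j$. Then
$$\sum_kr_k=+\infty,\qquad\sum_k\varepsilon_kr_k<+\infty,\qquad\sum_kh_k\le12\sum_kr_k^2<+\infty.$$

By (16), each $\nabla\Phi_k$ has modulus of continuity $\omega/2$. Since it vanishes somewhere, it is also bounded by $\omega(r_k)/2$, which tends to $0$. At most one gradient is nonzero at each point, so $\Phi=\sum_k\Phi_k$ and the series of gradients both converge uniformly. Thus $\Phi$ is quasiconvex and $C^1$. At most two terms contribute to $\nabla\Phi(x)-\nabla\Phi(x')$, so $\nabla\Phi$ has modulus $\omega$.

The points $y_k$ converge to some $y_\infty\in\bigcap_kP_k$. By (13), this intersection equals $\{\Phi=0\}=S$. Near a point outside $S$, only finitely many terms are nonconstant, so $\nabla\Phi$ is locally Lipschitz there. The trajectory of Lemma 6 converges to $y_\infty$, and its length is infinite by (18).

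(ii) For $\kappa\ge2c_0$, take $r_k=1$ and $\varepsilon_k=\varepsilon=(2c_0/\kappa)^{1/6}$. Choose an integer $N\ge3/\varepsilon$, and put $\Phi=\sum_{k<2N}\Phi_k$. By (16), $\nabla\Phi$ is $\kappa$-Lipschitz.

The curve of Lemma 6 is a trajectory for $\Phi$ up to time $t_{2N}$. By (18), its length up to that time is at least $2N/3$. Since $y_{2N}\in S$,
$$\operatorname{dist}(x_0,S)+|v_0|\le2N\varepsilon+3\le3N\varepsilon.$$
The ratio of these two quantities is at least $2/(9\varepsilon)$, which proves (ii). ∎

## 7 The inertial algorithms

We now consider (5) for $k\ge1$, with $x_0,x_1$ given.

**Theorem 3** *Let $\Phi:\mathbb R^n\to\mathbb R$ be quasiconvex, with $S\neq\emptyset$ and $\nabla\Phi$ $L$-Lipschitz on $\mathbb R^n$. Let $0\le\alpha<1$ and $\beta>0$ satisfy $\beta L<2(1-\alpha)$. Suppose that either*

- *$\xi_k=x_k$ for all $k$, or*
- *$\xi_k=x_{k+1}$ for all $k$, and $\beta L<1$.*

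*Then*
$$\sum_{k\ge1}|x_{k+1}-x_k|\le C\big(\operatorname{dist}(x_1,S)+|x_1-x_0|\big),$$
*where $C$ depends only on $n$, $\alpha$ and $\beta L$. In particular, $(x_k)$ converges to a critical point of $\Phi$.*

*Remark 2* The condition $\beta L<2(1-\alpha)$ is the usual one for the decrease of a discrete energy without convexity; see [19]. The convergence theorem of [10] for the proximal method concerns a different regime, with steps tending to infinity and a summability hypothesis on the iterates.

*Remark 3* For $\alpha=0$, the explicit scheme is gradient descent, with any step $\beta<2/L$. Convergence of gradient methods for quasiconvex functions goes back at least to [13]. The length bounds obtained through self-contractedness in [5, 11] concern convex functions, with constant steps at most $1/L$. With larger steps, the iterates need not be self-contracted, even for a quadratic function of one variable.

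## 8 Proof of Theorem 3

Replacing $\Phi$ by $\beta\Phi$, we take $\beta=1$. Below, $C$ denotes constants that depend only on $\alpha$ and $L$. Put
$$d_k=x_k-x_{k-1},\qquad g_k=\nabla\Phi(\xi_k)=\alpha d_k-d_{k+1},\qquad E_k=\Phi(x_k)+\tfrac\alpha2|d_k|^2.$$
For both schemes, $\Phi(x_{k+1})-\Phi(x_k)\le\langle g_k,d_{k+1}\rangle+\frac L2|d_{k+1}|^2$. Hence
$$E_{k+1}\le E_k-\big(1-\alpha-\tfrac L2\big)|d_{k+1}|^2.\tag{19}$$
We also have
$$|d_{k+1}|\le C\big(|d_k|+|\nabla\Phi(x_k)|\big).\tag{20}$$
In the implicit case, this is where $L<1$ is used.

*The function $a$.* For $k\ge1$, define
$$a_k=\sum_{l=1}^{k+1}2^{l-k}|d_l|.$$
Then $a_k\ge|d_k|+2|d_{k+1}|\ge|g_k|$ and $a_{k+1}=\frac12a_k+2|d_{k+2}|$. Both $|\nabla\Phi(x_k)|$ and $|\nabla\Phi(x_{k+1})|$ are at most $Ca_k$. With (20), this gives
$$\tfrac12a_k\le a_{k+1}\le Ca_k.\tag{21}$$
If $a_1=0$, the sequence $(x_k)$ is constant. We may therefore assume that all $a_k$ are positive.

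Summing the inequalities $a_{k+1}^2\le\frac12a_k^2+8|d_{k+2}|^2$ gives, for $i<j$,
$$\sum_{k=i}^{j-1}a_k^2\le2a_i^2+16\sum_{k=i+2}^j|d_k|^2.$$
By (19) and (21), we obtain the analogue of Lemma 4:
$$\sum_{k=i}^{j+1}a_k^2\le C\big(a_i^2+E_i-E_j\big)\qquad(1\le i\le j).\tag{22}$$

Let $x(\cdot)$ and $a(\cdot)$ be the piecewise affine functions on $[1,+\infty)$ with $x(k)=x_k$ and $a(k)=a_k$. Then $|\dot x|\le a$. Fix $J=[t,s]$, and put $i=\lfloor t\rfloor$, $j=\lfloor s\rfloor$ and $m=m(J)$. By (21), $a(t)$ is comparable to $a_i$, and $m^2$ is comparable to $\sum_{k=i}^{j+1}a_k^2$. Quasiconvexity on each segment $[x_k,x_{k+1}]$, together with (19), gives
$$\Phi(x(\sigma))\le E_j\qquad\text{for all }\sigma\ge j.\tag{23}$$

*Condition (A).* By (23) and the Lipschitz condition,
$$E_i-E_j\le\tfrac\alpha2|d_i|^2+\Phi(x_i)-\Phi(x(s))\le C\big(a_i+|x(s)-x_i|\big)^2.$$
Since $|x(t)-x_i|\le a_i$, inequality (22) gives (A).

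*Condition (B).* Let $z\in x([s,+\infty))$, $D=\max_J|x-z|$ and $p_k=\langle d_k,x_k-z\rangle$. On $(k,k+1)$, we have $\langle\dot x,x-z\rangle\le p_{k+1}$. Moreover,
$$\begin{aligned}p_{k+1}&=\alpha p_k+\alpha\langle d_k,d_{k+1}\rangle+\langle g_k,\xi_k-x_{k+1}\rangle+\langle g_k,z-\xi_k\rangle\\&\le\alpha p_k+2a_k^2+\langle g_k,z-\xi_k\rangle.\end{aligned}\tag{24}$$

Let $Z$ be the set of $k\in\{i,\dots,j\}$ with $\Phi(\xi_k)<\Phi(z)$. For the other indices in this range, the last term of (24) is nonpositive by (2). For $k\in Z$, it is at most $a_k(D+Cm)$, and (23) gives
$$E_k-E_j\le E_k-\Phi(\xi_k)\le Ca_k^2.$$
Put $U_k=\sum_{l=k}^{j+1}a_l^2$. For $k\in Z$, (22) yields $U_k\le Ca_k^2$, and hence
$$a_k\le C\frac{a_k^2}{\sqrt{U_k}}\le2C\big(\sqrt{U_k}-\sqrt{U_{k+1}}\big).$$
Thus $\sum_{k\in Z}a_k\le Cm$.

Now take positive parts in (24) and sum over $k=i,\dots,j$. Since $\alpha<1$ and $|p_i|\le Cm(m+D)$, we get
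$$\int_J\langle\dot x,x-z\rangle^+\le\sum_{k=i}^jp_{k+1}^+\le Cm(m+D).$$
This is (B).

*Conclusion.* Let $\hat x$ be the point of $S$ nearest to $x_1$, and put $b=|x_1-\hat x|+|d_1|$. By (20), $a_1\le Cb$. We also have $E_1-\min\Phi\le Cb^2$. Hence $\sum_ka_k^2\le Cb^2$ by (22).

Use (24) with $z=\hat x$. Its last term is then always nonpositive, so $\sum_kp_k^+\le Cb^2$. Since
$$|x_k-\hat x|^2-|x_{k-1}-\hat x|^2\le2p_k,$$
it follows that $|x_k-\hat x|\le Cb$ for all $k\ge1$.

Proposition 2, applied on $[1,T]$, bounds the length of $x(\cdot)$ on this interval by $b$ times a constant depending only on $n$, $\alpha$ and $L$. Letting $T\to+\infty$ proves the estimate. The sequence therefore converges, and its limit is critical because $g_k=\alpha d_k-d_{k+1}\to0$. ∎
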